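# The Limits of Curriculum Learning with Convex Loss Functions: Ordering versus Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Weinshall and Amir scored the difficulty of an example by its loss under the optimal hypothesis, and showed that one step of SGD gains more from an easier example. We determine how much this score can be worth over a whole pass, when the loss may be any convex function. Consider noisy linear regression with Gaussian inputs in dimension $d$, and target error $\varepsilon$. A teacher that uses the scores to weight or discard examples, but cannot reorder them, needs $\Theta(d\log^2(1/\varepsilon))$ examples under the best convex loss. The lower bound holds even if it sees all scores in advance. A teacher that may also sort the examples needs only $\Theta(d\log(1/\varepsilon))$, for all $\varepsilon\ge 2^{-d}$. With the squared loss, both need nearly $d/\varepsilon$. No single convex loss gives geometric convergence, although one gives error $\exp(-n^{1-o(1)})$ from $n$ examples. The separation between ordering and weighting also holds for binary classification.

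## 1. Introduction

A curriculum does two things to a learner trained by Stochastic Gradient Descent (SGD). It decides how much each example counts, and it decides when each example is shown. The two are hard to tell apart. Bengio et al. (2009) defined a curriculum as a changing reweighting of the data, and the experiments of Wu et al. (2021) found little benefit from order itself on standard benchmarks.

Weinshall and Amir (2018) supplied a setting in which such questions can be answered. Their *global* (or *ideal*) difficulty of an example is its loss under the optimal hypothesis, and its *local* difficulty is its loss under the current one. For the squared loss and the hinge loss, they gave conditions under which the expected progress of one step decreases with global difficulty. They did not bound the total gain over many steps, or treat other convex losses.

We ask how far their results can be pushed in both respects. The table shows the number of noisy examples that one pass of SGD needs to reach error $\varepsilon$ in Gaussian linear regression, when guided by global difficulty.

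| Loss | Weighting only | Weighting and ordering |
|---|---|---|
| Squared loss | $\Omega\big(\frac{d}{\varepsilon\log(1/\varepsilon)}\big)$ | $\Omega\big(\frac{d}{\varepsilon\log(1/\varepsilon)}\big)$ |
| Best convex loss for the given $\varepsilon$ | $\Theta(d\log^2(1/\varepsilon))$ | $\Theta(d\log(1/\varepsilon))$ if $\varepsilon\ge2^{-d}$ |
| Best single convex loss ($d$ fixed, $\varepsilon\to0$) | $\log^{2+o(1)}(1/\varepsilon)$ | $\log^{1+o(1)}(1/\varepsilon)$, never $O(\log(1/\varepsilon))$ |

The global score is thus exponentially more valuable than the squared loss reveals. At the limit, order has a benefit that no weighting can reproduce. With $n$ examples the best error is $\exp(-\Theta(\sqrt{n/d}))$ without reordering, and $\exp(-\Theta(n/d))$ with it, in the stated range.

The reason is an inequality valid for all convex losses. The error must pass through about $K=\log_2(1/\varepsilon)$ dyadic scales, and *an average example is useful at only a bounded number of them*. A teacher that sorts can present each example at a scale where it is useful. A teacher that cannot sort must waste all but about a $1/K$ fraction of the data.

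**Related Work.** The closest work is the one-step analysis of Weinshall et al. (2018) and Weinshall and Amir (2018). Song et al. (2015), Zhu et al. (2026) and Wen et al. (2026) study how to schedule data sources of different quality together with learning rates or batch sizes. Saglietti et al. (2022) compute learning curves in a teacher-student model, where curricula bring a modest gain. These works fix the loss, and their schedules do not use the loss of each example at the optimum.

Without difficulty scores, optimally scheduled steps give squared error of order $1/n$ in noisy regression (Marshall and Mickelin, 2022). Gower et al. (2025) set step sizes from both the global and the local loss, and prove polynomial rates for general convex problems. Teachers that inspect the examples themselves can achieve faster rates, including geometric ones (Liu et al., 2017; Ma et al., 2018). Our teachers see neither the input nor the local loss of an example before presenting it. We know of no earlier super-polynomial rate under label noise from the global score alone, and no lower bound for such curricula that covers all convex losses.

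Optimizing the update function of an online learner goes back to Kinouchi and Caticha (1992). The proof of Lemma 3.4 borrows the running-maximum construction of Azéma and Yor (1979), and a path-counting argument that is standard in last-passage percolation.

Section 2 defines the teachers. Section 3 treats regression, and Section 4 treats classification.

## 2. Notations and Definitions

Let $\mathbf X_i=(\mathbf x_i,y_i)$, $1\le i\le n$, be i.i.d. examples. The loss of hypothesis $\mathbf w$ is $L(\mathbf X,\mathbf w)=\ell(r)$. The *residual* $r$ is $y-\mathbf x\cdot\mathbf w$ in regression, and $1-y\,\mathbf x\cdot\mathbf w$ in classification. The function $\ell:\mathbb R\to\mathbb R$ is convex, and is fixed before the data are drawn. Let $g$ be a choice of its subgradient, so that $g$ is nondecreasing.

Let $\bar{\mathbf w}$ be the optimal hypothesis, and let $\xi_i$ be the residual of $\mathbf X_i$ at $\bar{\mathbf w}$. The *global difficulty* $\Psi_i$ is a monotone function of $\ell(\xi_i)$.

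At each time $t=0,\dots,n-1$, a *teacher* picks an example $\mathbf X$ not yet presented and a step size $\eta_t\ge0$. The learner then computes
$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla_{\mathbf w}L(\mathbf X,\mathbf w_t).$$
Taking $\eta_t=0$ discards the example. The teacher's information $\mathcal F_t$ consists of $\bar{\mathbf w}$, all of $\xi_1,\dots,\xi_n$, its own randomness, and the examples already presented. In particular it knows $\mathbf w_t$ and every global score.

- An *ordering teacher* may present the examples in any order, chosen adaptively.
- A *weighting teacher* has the same information, but must present $\mathbf X_1,\dots,\mathbf X_n$ in this order.
- Either teacher is *blind* if its choices depend only on $\Psi_1,\dots,\Psi_n$.

In each problem we define an error $\lambda_t$, and start from $\lambda_0=1$. For an integer $K\ge2$, let $N_{\rm ord}(\ell,K)$ be the least $n$ for which some ordering teacher achieves $\mathbb P(\lambda_n\le2^{-K})\ge\frac12$. Define $N_{\rm wt}(\ell,K)$ in the same way for weighting teachers.

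Throughout, $d\ge d_0$ for a sufficiently large absolute constant $d_0\ge36$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in the lemmas, and elsewhere may depend on the constants $A,b$ in (1) below. They never depend on $\ell$, $d$ or $K$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\langle z\rangle=1+|z|$. The *level* of a number $U\ge0$ is the least integer $j\ge0$ with $U\le2^j$.

## 3. Linear Regression

Let $\mathbf x\sim N(0,I_d)$ and $y=\mathbf x\cdot\bar{\mathbf w}+\xi$. The noise $\xi$ is independent of $\mathbf x$, and has a density $f$ such that
$$b\,\mathbb 1\{|r|\le1\}\le f(r)\le\frac{A}{1+r^2}\tag{1}$$
for some $A,b>0$. Gaussian, Laplace and Cauchy noise qualify. The hypothesis $\bar{\mathbf w}$ is optimal for every convex loss (Appendix A). The error is $\lambda_t=\|\mathbf w_t-\bar{\mathbf w}\|$.

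Given $\mathcal F_t$, the input $\mathbf x$ of the chosen example is still standard Gaussian. Let $z$ be its coordinate along $\bar{\mathbf w}-\mathbf w_t$, and let $Q=\|\mathbf x\|^2-z^2$. Then $z\sim N(0,1)$ and $Q\sim\chi^2_{d-1}$ are independent, and
$$\lambda_{t+1}=\lambda_tR,\qquad R=\sqrt{(1-sz)^2+s^2Q},\qquad s=\frac{\eta_t}{\lambda_t}\,g(\xi+\lambda_tz).\tag{2}$$
Minimizing over $s$ gives $R^2\ge Q/(z^2+Q)$. Since $\mathbb E[1/Q]=1/(d-3)$, every step satisfies
$$\mathbb E[1/R]\le\sqrt{1+\tfrac1{d-3}}\le1+\tfrac1d.\tag{3}$$
The lower bounds follow the precision $U_t=1/\lambda_t$. Unlike the squared error, its expectation cannot be dominated by rare, very bad steps.

### 3.1 An example is useful at only a few scales

In this sub-section we bound the gain from an example at each level of precision. We then show that the sum of these gains has bounded mean, whatever the convex loss.

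Let $H(s,z)=\mathbb E_Q[1/R]-1$ and $\sigma=3/\sqrt d$.

**Lemma 3.1.** *For all $s\ge0$ and all $z$,*
$$H(s,z)\le\big(sz+Cs^2\langle z\rangle^3\big)\mathbb 1\{s\le\sigma\}-cd\min(s,\sigma)^2.$$

*Proof.* Since $R\ge s\sqrt Q$, we have $H\le 1/(s\sqrt{d-3})-1$. For $s>\sigma$ this is at most $-\frac12$, which suffices when $c\le\frac1{18}$.

Suppose $s\le\sigma$ and $|sz|>\frac12$. The same bound gives $H\le2|z|\le8s^2|z|^3$. Also $|sz|\le2s^2z^2$ and $ds^2\le9\le36s^2z^2$. The claim follows.

Finally, suppose $s\le\sigma$ and $|sz|\le\frac12$. Then $1-sz\in[\frac12,\frac32]$, so
$$\frac1R\le\frac1{1-sz}-c\min(s^2Q,1)\le1+sz+2s^2z^2-c\min(s^2Q,1).$$
With probability at least $\frac12$ we have $Q\ge d/2$, and then $\min(s^2Q,1)\ge ds^2/9$. ∎

Next we describe the loss by the positions at which its derivative doubles. Define
$$\tau(v)=\begin{cases}\inf\{r:g(r)>v\}&v>0\\ \sup\{r:g(r)<v\}&v<0,\end{cases}$$
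with values in $[-\infty,\infty]$. When $\tau(v)$ is finite, let $\rho(v)=|\tau(2v)-\tau(v)|\in[0,\infty]$. Integrating over all such $v\ne0$, put
$$G(r,\lambda)=\int\min\Big(1,\frac{\rho(v)}\lambda\Big)^2\exp\Big(-\frac{(\tau(v)-r)^2}{4\lambda^2}\Big)\frac{dv}{|v|}.$$
The definition implies
$$G(r,\lambda)\le(\lambda'/\lambda)^2\,G(r,\lambda')\qquad\text{for }\lambda'\ge\lambda.\tag{4}$$

**Lemma 3.2.** *Let $r\in\mathbb R$, $\lambda>0$, $\eta\ge0$ and $s=s(z)=\eta\,g(r+\lambda z)/\lambda$. Then*
$$\mathbb E[1/R]\le1+\frac Cd\,G(r,\lambda).$$

*Proof.* Assume $\eta>0$. We have $H(s,z)=H(s_+,z)+H(s_-,-z)$, where $s_\pm$ are the positive and negative parts of $s$. We bound the mean of the first term by the part of $G$ with $v>0$. The same argument, applied to $u\mapsto-g(-u)$ at the point $-r$, bounds the mean of the second by the part with $v<0$.

For $0<v<\sigma$, let $\zeta=\zeta(v)=(\tau(\lambda v/\eta)-r)/\lambda$. Apart from the endpoint, $s(z)>v$ exactly when $z>\zeta$. Define
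$$J_v=\{z:\ v<s(z)\le\min(2v,\sigma)\}.$$
We use the following identities, valid for $s\ge0$:
$$s=2\int_{s/2}^sdv,\qquad s^2=\frac83\int_{s/2}^sv\,dv,\qquad\min(s,\sigma)^2=2\int_0^\sigma v\,\mathbb 1\{s>v\}\,dv.$$
Inserting them in Lemma 3.1 gives $\mathbb E\,H(s_+,z)\le\int_0^\sigma\Lambda(v)\,dv$, where
$$\Lambda(v)=2\int_{J_v}z\varphi(z)\,dz+Cv\int_{J_v}\langle z\rangle^3\varphi(z)\,dz-2cd\,v\,\bar\Phi(\zeta).\tag{5}$$

If $\zeta\le0$, the middle term is at most $Cv\,\mathbb E\langle z\rangle^3\le cd\,v\,\bar\Phi(\zeta)$, because $d\ge d_0$. It is therefore absorbed by half of the last term. If $\zeta=-\infty$, the first term is nonpositive, so $\Lambda(v)\le0$. If $\zeta=+\infty$, then $\Lambda(v)=0$.

Now let $\zeta$ be finite. Up to endpoints, $J_v=(\zeta,\zeta+l)$ with $0\le l\le\rho(\lambda v/\eta)/\lambda$. Put $\delta=\min(1,l)$. Then
$$\int_{J_v}z\varphi(z)\,dz=\varphi(\zeta)-\varphi(\zeta+l)\le\delta\langle\zeta\rangle\varphi(\zeta).$$
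This is clear for $l\ge1$, and for $l<1$ it follows from $1-e^{-u}\le u$. When $\zeta>0$ we also have
$$\int_{J_v}\langle z\rangle^3\varphi(z)\,dz\le\langle\zeta\rangle^3\varphi(\zeta)\int_0^l\langle u\rangle^3e^{-u^2/2}du\le C\delta\langle\zeta\rangle^3\varphi(\zeta).$$
Since $v\le1$, for either sign of $\zeta$ we obtain
$$\Lambda(v)\le C\delta\langle\zeta\rangle^3\varphi(\zeta)-cd\,v\,\bar\Phi(\zeta)\le\frac Cd\cdot\frac{\delta^2\langle\zeta\rangle^6\varphi(\zeta)^2}{v\,\bar\Phi(\zeta)}\le\frac Cd\cdot\frac{\delta^2e^{-\zeta^2/4}}v.$$
The second inequality is $a-a'\le a^2/(4a')$ for $a'>0$. The third uses $\varphi(\zeta)/\bar\Phi(\zeta)\le\langle\zeta\rangle$. Integrate over $v$, and take $\lambda v/\eta$ as the new variable. The measure $dv/v$ is unchanged, so $\eta$ disappears from the bound. ∎

**Lemma 3.3.** *For every convex $\ell$,*
$$\sum_{j\ge0}\int_{\mathbb R}G(r,2^{-j})\,\frac{dr}{1+r^2}\le C.$$

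*Proof.* Fix $v$, and write $\tau,\rho$ for $\tau(v),\rho(v)$. Since $1+\tau^2\le2(1+r^2)(1+(\tau-r)^2)$, for $\lambda\le1$ we have
$$\int e^{-(\tau-r)^2/(4\lambda^2)}\frac{dr}{1+r^2}\le\frac{C\lambda}{1+\tau^2}.$$
Summing two geometric series gives $\sum_{j\ge0}2^{-j}\min(1,2^j\rho)^2\le4\min(1,\rho)$. Moreover, $1+u^2\le3(1+\tau^2)$ when $|u-\tau|\le1$. Hence
$$\frac{\min(1,\rho)}{1+\tau^2}\le3\,|\arctan\tau(2v)-\arctan\tau(v)|.$$
By Tonelli's theorem, it remains to integrate the right side against $dv/|v|$. On each half-line, $\arctan\tau$ is monotone with values in $[-\frac\pi2,\frac\pi2]$. Its increments along $\{2^iv\}_{i\in\mathbb Z}$ therefore telescope to at most $\pi$. So each half-line contributes at most $3\pi\log2$. ∎

**Theorem 3.1.** *For every convex $\ell$ there are functions $\gamma_j:\mathbb R\to[0,1]$, $j\ge0$, with $\gamma_0\equiv1$ and*
$$\sum_{j\ge0}\mathbb E\,\gamma_j(\xi)\le B:=1+CA,$$
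*such that the following holds for every teacher. If $U_t$ is at level $j$ and the chosen example has noise $\xi$, then*
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le\Big(1+\frac{\gamma_j(\xi)}d\Big)U_t.$$

*Proof.* For $j\ge1$, take $\gamma_j(r)=\min\big(1,C\,G(r,2^{1-j})\big)$. At level $j\ge1$ we have $2^{-j}\le\lambda_t<2^{1-j}$. The bound on the step follows from (3), (4) and Lemma 3.2. The bound on the sum follows from (1) and Lemma 3.3. ∎

### 3.2 Weighting cannot replace ordering

We now show that a weighting teacher needs on the order of $dK^2$ examples. The main obstacle is that it sees future scores. It may therefore try to reach each level just when the examples useful there arrive. The next lemma shows that such timing gains only a constant factor. The terms $\beta_t$ will be needed only in Section 4.

**Lemma 3.4.** *Let $U_t\ge0$ be adapted to $(\mathcal F_t)$, with $U_0\le1$. Let the sequences $(\gamma_{t,j})_{j\ge0}$, $0\le t<n$, be i.i.d. and $\mathcal F_0$-measurable, with entries in $[0,1]$, $\gamma_{t,0}=1$ and $\sum_j\mathbb E\gamma_{t,j}\le B$. Let $\beta_t\ge0$ satisfy $\mathbb E\beta_t\le2$. Suppose that whenever $U_t$ is at level $j$,*
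$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t+\frac{2^j\gamma_{t,j}+\beta_t}d.$$
*Then*
$$\mathbb P\Big(\max_{t\le n}U_t\ge2^K\Big)\le\frac9d+\frac{36B\,(n+K+d)}{dK^2}.$$

*Proof.* **Step 1: a concave potential.** Define
$$\Gamma_{t,k}=\max_{j\le k}2^{j-k}\gamma_{t,j},\qquad\nu_k=\mathbb E\,\Gamma_{t,k}+\frac BK,\qquad Z_t(k)=\frac{\Gamma_{t,k}}{\nu_k}.$$
Then $\nu_0\ge1$, the sequence $2^k\nu_k$ is nondecreasing, and $\sum_{k=1}^K\nu_k\le3B$. Also $0\le Z_t(k)\le K/B$ and $\mathbb EZ_t(k)\le1$.

Let $V$ be the continuous piecewise linear function with $V(0)=0$ and slope $1/(2^k\nu_k)\le1$ on level $k$. It is concave. By the Cauchy-Schwarz inequality,
$$V(2^K)\ge\frac12\sum_{k=1}^K\frac1{\nu_k}\ge\frac{K^2}{6B}.\tag{6}$$

**Step 2: reduction to a monotone path.** Let $V_k\ge V$ be the affine function that agrees with $V$ on level $k$. Let $k_t$ be the highest level among $U_0,\dots,U_t$, and put $P_t=V_{k_t}(U_t)$.

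We have $P_{t+1}\le V_{k_t}(U_{t+1})$. This is an equality if $k_{t+1}=k_t$, and otherwise it holds because $P_{t+1}=V(U_{t+1})$. Consequently
$$\mathbb E[P_{t+1}-P_t\mid\mathcal F_t]\le\frac{Z_t(k_t)+\beta_t}d.$$
Stop at time $n$, or earlier if $U_t$ reaches $2^K$. Since $P_0\le1$ and $P_t\ge V(U_t)\ge0$,
$$V(2^K)\,\mathbb P\Big(\max_{t\le n}U_t\ge2^K\Big)\le1+\frac{\mathbb ES+2n}d.\tag{7}$$
Here $S$ is the maximum of $\sum_{t<n}Z_t(k'_t)$ over all nondecreasing sequences $(k'_t)$ in $\{0,\dots,K\}$.

**Step 3: counting paths.** Split time into $K$ consecutive blocks, each of at most $\lceil n/K\rceil$ steps. Every nondecreasing sequence has a *skeleton* $0=j_0\le\dots\le j_K=K$, such that it lies in $[j_{i-1},j_i]$ throughout block $i$. There are at most $4^K$ skeletons.

For a fixed skeleton $\mathbf j$, let
$$S_{\mathbf j}=\sum_{i=1}^K\ \sum_{t\in\text{block }i}\ \max_{j_{i-1}\le k\le j_i}Z_t(k).$$
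Its summands are independent and lie in $[0,K/B]$. Since $\sum_i(j_i-j_{i-1}+1)=2K$, we have $\mathbb ES_{\mathbf j}\le2(n+K)$. Using $e^u\le1+2u$ on $[0,1]$, we get $\mathbb Ee^{BS_{\mathbf j}/K}\le e^{4B(n+K)/K}$. By Jensen's inequality,
$$\mathbb ES\le\frac KB\log\sum_{\mathbf j}\mathbb Ee^{BS_{\mathbf j}/K}\le\frac{K^2\log4}B+4(n+K).$$
Substituting this and (6) into (7) proves the lemma. ∎

**Theorem 3.2.** *For every convex loss $\ell$ and every $K\ge2$,*
$$N_{\rm ord}(\ell,K)\ge c\,dK\qquad\text{and}\qquad N_{\rm wt}(\ell,K)\ge c\,dK^2.$$

*Proof.* By (3), every teacher has $\mathbb EU_n\le e^{n/d}$. Success requires $\mathbb EU_n\ge2^{K-1}$, which gives the first bound.

For a weighting teacher, the sequences $\gamma_{t,j}=\gamma_j(\xi_{t+1})$ are i.i.d. This is the only place where the fixed order is used. By Theorem 3.1, Lemma 3.4 applies with $\beta_t=0$. Since $d\ge36$, success requires
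$$n+K+d\ge\frac{dK^2}{144B}.$$
This gives the second bound once $K$ exceeds a constant depending on $A$. For smaller $K$ it follows from the first bound. ∎

The squared loss is exponentially far from these bounds.

**Corollary 3.1.** *If $\ell(r)=r^2/2$, then $N_{\rm ord}(\ell,K)\ge c\,d\,2^K/K$.*

*Proof.* Here $\tau(v)=v$ and $\rho(v)=|v|$, so
$$G(r,\lambda)=\int\min(|u|,|u|^{-1})\,e^{-(u-r/\lambda)^2/4}du\le\frac C{1+|r|/\lambda}.$$
By Lemma 3.2, while $U_t<2^K$ its expected increment is at most $\frac Cd\min(2^K,1/|\xi|)$. The sum of these bounds over all examples does not depend on their order. By (1), its mean is at most $CnK/d$. Stopping when $U_t\ge2^K$, we see that success requires $1+CnK/d\ge2^{K-1}$. ∎

Theorem 3.1 also rules out geometric convergence for any one loss.

**Theorem 3.3.** *For every fixed convex $\ell$ and fixed $d$, $N_{\rm ord}(\ell,K)/K\to\infty$ as $K\to\infty$.*

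*Proof.* Fix $J$. Let $\gamma^*=\sup_{j>J}\gamma_j$ and $\delta_J=\mathbb E\gamma^*(\xi)$. By Theorem 3.1, $\delta_J\to0$ as $J\to\infty$, and
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le(1+\gamma^*(\xi)/d)\,U_t+2^J.$$
Let $\Pi_t$ be the product of the factors $1+\gamma^*(\xi)/d$ over the first $t$ presented examples. Then $U_t/\Pi_t-2^Jt$ is a supermartingale, so $\mathbb E[U_n/\Pi_n]\le1+2^Jn$. The product $\Pi_n$ does not depend on the order, and $\mathbb E\log\Pi_n\le n\delta_J/d$.

Two applications of Markov's inequality show that, with probability at least $\frac35$,
$$\log U_n\le5n\delta_J/d+\log(5+5\cdot2^Jn).$$
Success forces the right side to be at least $K\log2$. If $n=O(K)$ along a sequence $K\to\infty$, this fails once $J$ is chosen large enough. ∎

### 3.3 A convex loss attains both limits

This sub-section shows that Theorem 3.2 is tight. The loss we construct assigns a band of difficulty scores to each scale of error.

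Partition $(0,1]$ into consecutive intervals $I_0,I_1,\dots$, numbered from right to left, and let $a(r)=2^k$ on $I_k$. Define
$$g(r)=\begin{cases}\exp\big(-\int_r^1a(u)\,du\big)&0<r\le1\\ r&r\ge1,\end{cases}\qquad g(-r)=-g(r),\qquad\ell(r)=\int_0^rg.$$
This loss is even and strictly convex, so we may take $\Psi=|\xi|$. We use two partitions:

- $\ell_K$ has $K$ bands of length $1/K$.
- $\ell_\infty$ has infinitely many bands, with $|I_k|$ proportional to $1/((k+2)\log^2(k+2))$.

An example with $\Psi\in I_k$ is either discarded, or used with step size
$$\eta=\alpha\,2^{-k}/g(\Psi),\tag{8}$$
where $0<\alpha\le1/d$. Changing the signs of both $\mathbf x$ and $\xi$ leaves the update unchanged, so in the analysis we may assume $\xi=\Psi$. The function $h(u)=g(\Psi+u)/g(\Psi)$ satisfies
$$h\text{ is nondecreasing},\qquad h(0)=1,\qquad h(u)\le e^{2^ku},\qquad|h(u)|\le e^{2^k|u|}.\tag{9}$$
For $u>-\Psi$, the bounds hold because $\log g$ is concave on $(0,\infty)$. For $u\le-\Psi$, they hold because $h(u)\le0$ and $|h(u)|\le h(|u|)$.

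To cover classification as well, we allow some slack. Write $Y_t=4^k\lambda_t^2$. Call a step a *$k$-step* if, whenever $Y_t\le2$,
$$\lambda_{t+1}\le\lambda_tR\qquad\text{with}\qquad s=\alpha2^{-k}h(\omega+\mu z)/\mu.$$
Here $h,\omega,\mu$ are determined by $\mathcal F_t$, $h$ satisfies (9), $0\le\omega\le\mu$, and $\lambda_t/2\le\mu\le\lambda_t$. By (2), rule (8) gives a $k$-step with $\omega=0$ and $\mu=\lambda_t$.

**Lemma 3.5.** *There are constants $c_1\in(0,1)$ and $C_1$ such that a $k$-step taken when $Y_t\le2$ satisfies*
$$Y_{t+1}\le(1-c_1\alpha)Y_t+C_1\alpha^2d+\Delta_t,$$
*where $\mathbb E[\Delta_t\mid\mathcal F_t]=0$ and $\mathbb E[|\Delta_t|^p\mid\mathcal F_t]^{1/p}\le\alpha e^{Cp}$ for all $p\ge2$.*

*Proof.* Put $\kappa=\lambda_t/\mu\in[1,2]$, and abbreviate $h=h(\omega+\mu z)$. Expanding $R^2$ gives
$$Y_{t+1}\le Y_t-2\alpha\kappa\sqrt{Y_t}\,zh+\alpha^2\kappa^2h^2(z^2+Q).\tag{10}$$
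For $z>0$, the difference $h(\omega+\mu z)-h(\omega-\mu z)$ is nonnegative. For $z\ge2$ it is at least $1-h(-\mu)\ge1-e^{-\sqrt{Y_t}/2}$. By the symmetry of $z$, it follows that $\mathbb E[zh]\ge c\sqrt{Y_t}$.

By (9), $|h|\le e^{2\langle z\rangle}$, so $\mathbb E[h^2(z^2+Q)]\le Cd$. Let $\Delta_t$ be the right side of (10) minus its conditional mean. Its moment bound follows from Hölder's inequality, together with $\|e^{4|z|}\|_{2p}\le e^{Cp}$, $\|z^2+Q\|_{2p}\le Cpd$ and $\alpha d\le1$. ∎

Fix $c_0=\min\big(1,c_1/(16C_1)\big)$.

**Lemma 3.6.** *Let $D\ge d$, $\alpha=c_0/D$ and $M=\lceil3/(c_1\alpha)\rceil$. Starting from error at most $2^{-k}$, a sequence of $M$ $k$-steps ends with error at most $2^{-k-1}$, except with conditional probability at most $Ce^{-c\log^2D}$.*

*Proof.* Number the steps from $0$. Set $\Delta_t=0$ from the first time that $Y_t>2$, and let $S^*=\max_{t\le M}|\sum_{i<t}\Delta_i|$. Up to and including that time, Lemma 3.5 and summation by parts give
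$$Y_t\le(1-c_1\alpha)^t+\tfrac1{16}+2S^*.$$
If $S^*\le\frac1{16}$, then $Y_t$ never exceeds $2$, and $Y_M\le e^{-3}+\frac3{16}<\frac14$.

For martingale differences and $p\ge2$, the inequalities of Doob and Burkholder give $\|S^*\|_p\le Cp\,(\sum_t\|\Delta_t\|_p^2)^{1/2}$ (Burkholder, 1973). Hence
$$\mathbb P\big(S^*>\tfrac1{16}\big)\le\big(e^{C'p}/\sqrt D\big)^p$$
for an absolute $C'$. Take $p=\log D/(4C')$. If this is less than $2$, the claim holds by enlarging $C$. ∎

From now on, let
$$D=d+\exp\big(C_2\sqrt{\log K}\big)=d+K^{o(1)}.$$
We choose the absolute constant $C_2$ so large that both $e^{-D/4}$ and the failure probability in Lemma 3.6 are at most $1/(10K)$.

**Theorem 3.4.** *Blind teachers achieve*
$$N_{\rm ord}(\ell_K,K)\le CDK,\qquad N_{\rm wt}(\ell_K,K)\le CDK^2.$$
*With the single loss $\ell_\infty$, they achieve the same bounds multiplied by $\log^2K$. Moreover, a weighting teacher that uses $\lambda_t$ achieves $N_{\rm wt}(\ell_K,K)\le C\,dK^2$.*

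*Proof.* The blind teachers work in stages $k=0,\dots,K-1$. Stage $k$ uses $M=O(D)$ examples from $I_k$, with step size (8) and $\alpha=c_0/D$. All other examples are discarded. Whether all stages can be completed depends only on the scores. If they can, Lemma 3.6 gives error at most $2^{-K}$ with conditional probability at least $0.9$. By (1), an example falls in $I_k$ with probability at least $b|I_k|$.

**Case 1: blind ordering.** The teacher sorts the examples by decreasing $\Psi$. Suppose $n\ge2M/(b\min_{k<K}|I_k|)$. By Chernoff's bound, each band has fewer than $M$ examples with probability at most $e^{-M/4}\le1/(10K)$. So all stages are completed with probability at least $0.9$.

**Case 2: blind weighting.** In stage $k$, the teacher waits for examples from $I_k$. The expected number of examples needed is at most $M\sum_{k<K}1/(b|I_k|)$. Ten times this number suffices with probability at least $0.9$.

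Substituting the band lengths gives all the bounds for blind teachers.

**Case 3: weighting with knowledge of $\lambda_t$.** Use $\ell_K$, and discard all examples once $\lambda_t\le2^{-K}$.

If $2^{-k-1}<\lambda_t\le2^{-k}$ with $0\le k<K$, accept only examples from $I_k$, using (8) with $\alpha=c_0/d$. Since $Y_t>\frac14$, Lemma 3.5 shows that an accepted example multiplies the squared error by at most $1-c/d$ in expectation.

If $\lambda_t>1$, accept every example with $\Psi\le1$. For $z\ge1$ we have $g(\Psi+\lambda_tz)\ge\lambda_tz$ and $g(\Psi-\lambda_tz)\le0$. By symmetry and monotonicity, $\mathbb E[z\,g(\Psi+\lambda_tz)]\ge c\lambda_t$. Also $|g(\Psi+\lambda_tz)|\le\lambda_t\langle z\rangle$. By (2), $\mathbb ER^2\le1-c\eta+C\eta^2d$. This is again at most $1-c/d$ when $\eta$ is a small constant multiple of $1/d$.

This teacher ignores future scores, and accepts each example with probability at least $b/K$ until it succeeds. Therefore
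$$\mathbb E\big[\lambda_n^2\,\mathbb 1\{\lambda_n>2^{-K}\}\big]\le e^{-cn/(dK)}.$$
The failure probability is at most $4^Ke^{-cn/(dK)}$, and $n=C\,dK^2$ suffices. ∎

Together with Theorems 3.2 and 3.3, this determines the limits.

**Corollary 3.2.** *With the infimum taken over all convex losses,*
$$\inf_\ell N_{\rm wt}(\ell,K)=\Theta(dK^2),\qquad c\,dK\le\inf_\ell N_{\rm ord}(\ell,K)\le C\big(d+K^{o(1)}\big)K.$$
*The second infimum is $\Theta(dK)$ whenever $D=O(d)$. This includes $K\le d$, and more generally $K\le\exp(c\log^2d)$.*

**Corollary 3.3.** *For fixed $d$, $N_{\rm ord}(\ell_\infty,K)=K^{1+o(1)}$ and $N_{\rm wt}(\ell_\infty,K)=K^{2+o(1)}$. No convex loss improves either exponent, and none has $N_{\rm ord}(\ell,K)=O(K)$.*

## 4. Classification with Margin Losses

Let $\mathbf x\sim N(0,I_{d+1})$ and $\|\bar{\mathbf w}\|=1$. Labels $y=\pm1$ satisfy $\mathbb P(y=1\mid\mathbf x)=q(\mathbf x\cdot\bar{\mathbf w})$, where $q$ is nondecreasing. This covers noiseless labels, random flips and the logistic model. Let $\ell$ be convex and nondecreasing, so that $\bar{\mathbf w}$ is optimal among unit vectors (Appendix A). The hinge loss is $\ell(r)=r_+$.

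As in Weinshall and Amir (2018), each step is followed by normalization to unit length. Let $\vartheta_t$ be the angle between $\mathbf w_t$ and $\bar{\mathbf w}$. The error is $\lambda_t=\tan\vartheta_t$ if $\vartheta_t<\pi/2$, and $\infty$ otherwise.

Let $m=y\,\mathbf x\cdot\bar{\mathbf w}$, so that $\xi=1-m$. The density of $m$ at $u$ is $\varphi(u)(1+q(u)-q(-u))$. It is at most $2\varphi(u)$, and at least $\varphi(u)$ for $u\ge0$.

The component of $y\mathbf x$ orthogonal to $\bar{\mathbf w}$ is a standard Gaussian in dimension $d$, independent of $m$. Write $\mathbf w_t=\cos\vartheta_t\,\bar{\mathbf w}-\sin\vartheta_t\,\mathbf e$, where $\mathbf e\perp\bar{\mathbf w}$ is a unit vector, and let $z=y\mathbf x\cdot\mathbf e$. With $R$ defined from $s,z,Q$ as in (2),
$$\cot\vartheta_{t+1}=\frac{\cot\vartheta_t+sm}R,\qquad s=\frac{\eta_t}\mu\,g(\xi+\omega+\mu z),\tag{11}$$
where $\mu=\sin\vartheta_t$ and $\omega=m(1-\cos\vartheta_t)$. When $\vartheta_t\le\pi/2$ we have $|\omega|\le|m|\mu$.

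### 4.1 Weighting cannot replace ordering

Recursion (11) differs from (2) by the shift $\omega$ and the term $sm$. We show that neither affects the lower bounds once the error is below $1/\sqrt d$.

**Theorem 4.1.** *If $K\ge C\log d$, then for every convex nondecreasing $\ell$,*
$$N_{\rm ord}(\ell,K)\ge c\,dK\qquad\text{and}\qquad N_{\rm wt}(\ell,K)\ge c\,dK^2.$$

*Proof.* Let $k_0=\lceil\log_2\sqrt d\rceil$, $K'=K-k_0\ge K/2$ and $U_t=2^{-k_0}(\cot\vartheta_t)_+$. Then $U_0\le1$, and success means $U_n\ge2^{K'}$. Since $|s|/R\le Q^{-1/2}$, (11) gives
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t\,\mathbb E[1/R\mid\mathcal F_t]+\frac{2|m|}d.\tag{12}$$

The sum of $|m|$ over all examples does not depend on their order, and has mean at most $n$. By (3) and (12), every teacher therefore has $\mathbb EU_n\le e^{n/d}(1+2n/d)$. This proves the first bound.

Now let $U_t$ be at level $j\ge1$, and put $\lambda'=2^{2-k_0-j}\le1$. Then $\vartheta_t<\pi/2$ and $2\mu\le\lambda'\le8\mu$. For every real $\tau$,
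$$(\tau-\xi-\omega)^2\ge\tfrac12(\tau-\xi)^2-m^2\mu^2.$$
It follows that $G(\xi+\omega,\mu)\le64\,e^{m^2/4}G(\xi,\lambda')$. By (3) and Lemma 3.2, $\mathbb E[1/R\mid\mathcal F_t]\le1+\gamma_j/d$, where
$$\gamma_j=\min\big(1,\ Ce^{m^2/4}G(\xi,2^{2-k_0-j})\big).$$
At level $0$ the same bound holds with $\gamma_0=1$.

Since $2\varphi(m)e^{m^2/4}\le C/(1+\xi^2)$, Lemma 3.3 gives $\sum_j\mathbb E\gamma_j\le C$. For a weighting teacher, Lemma 3.4 applies with $\beta_t=2|m|$, and with $K'$ in place of $K$. Success requires $n+K'+d\ge c\,dK'^2$, which proves the second bound. ∎

### 4.2 A hinge-type loss attains both limits

Let $\ell_K^+(r)=\ell_K(r_+)$. Like the hinge loss, it vanishes exactly when the margin is at least $1$. Its global difficulty may be taken to be $\Psi=(1-m)_+$, which is the score Weinshall and Amir use for the hinge loss.

**Theorem 4.2.** *Blind teachers achieve $N_{\rm ord}(\ell_K^+,K)\le CDK$ and $N_{\rm wt}(\ell_K^+,K)\le CDK^2$.*

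*Proof.* Use an example with $\Psi\in I_k$ and step size (8). Then $\xi=\Psi$ and $0\le m<1$. Replacing $g$ by zero on the negative half-line preserves (9), and makes $s\ge0$.

Suppose $Y_t\le2$. Then $\lambda_t^2\le2$, so $\lambda_t/2\le\mu\le\lambda_t$ and $0\le\omega\le\mu$. Since $sm\ge0$, (11) gives $\lambda_{t+1}\le\lambda_tR$. The step is therefore a $k$-step, and Lemma 3.6 applies.

On $(0,1]$ the density of $\Psi$ is at least $\varphi(1)$. Cases 1 and 2 in the proof of Theorem 3.4 now apply with $b=\varphi(1)$. ∎

**Corollary 4.1.** *For $C\log d\le K\le\exp(c\log^2d)$, the optimal sample size over all convex nondecreasing margin losses is $\Theta(dK)$ with ordering, and $\Theta(dK^2)$ with weighting alone.*

## 5. Summary and Discussion

We determined how far a curriculum based on global difficulty can accelerate one pass of SGD, over all convex losses. The limit comes from Theorem 3.1: the loss decides at which scales of error an example is useful, but cannot make the average example useful at more than a bounded number of them. Ordering and weighting then differ by a factor of $\log(1/\varepsilon)$, even though both teachers have the same information.

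The construction also connects the two notions of difficulty. Let $\Upsilon=|y-\mathbf x\cdot\mathbf w_t|$ be the local difficulty in regression. When $\Psi$ and $\Upsilon$ lie in the same band $I_k$, rule (8) gives an update proportional to $\exp(2^k(\Upsilon-\Psi))$. The loss itself thus favors examples that are locally hard relative to their global difficulty, as Weinshall and Amir recommend. A teacher that observes both scores directly needs no reordering (Appendix B). In this sense, the freedom to reorder can substitute for knowledge of the local score.

These are limits of an idealized model, and the extremal losses are not a practical proposal. They use step sizes of enormous range, and scores accurate to about the target error. Our proofs assume isotropic Gaussian inputs and a single pass. Two questions remain open within the model. One is whether the term $K^{o(1)}$ in Corollary 3.2 can be removed when $K$ is very large compared with $d$. The other concerns direction: our optimal order runs from hard to easy, and we have not determined whether another convex loss lets the easy-to-hard order do as well.

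## References

J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.

Y. Bengio, J. Louradour, R. Collobert, and J. Weston. Curriculum learning. *ICML*, 2009.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1, 1973.

R. M. Gower, G. Garrigos, N. Loizou, D. Oikonomou, K. Mishchenko, and F. Schaipp. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898, 2025.

O. Kinouchi and N. Caticha. Optimal generalization in perceptrons. *Journal of Physics A*, 25, 1992.

W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. B. Smith, J. M. Rehg, and L. Song. Iterative machine teaching. *ICML*, 2017.

Y. Ma, R. Nowak, P. Rigollet, X. Zhang, and X. Zhu. Teacher improves learning by selecting a training subset. *AISTATS*, 2018.

N. F. Marshall and O. Mickelin. An optimal scheduled learning rate for a randomized Kaczmarz algorithm. arXiv:2202.12224, 2022.

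L. Saglietti, S. Sarao Mannelli, and A. Saxe. An analytical theory of curriculum learning in teacher-student networks. *NeurIPS*, 2022.

S. Song, K. Chaudhuri, and A. D. Sarwate. Learning from data with heterogeneous noise using SGD. *AISTATS*, 2015.

T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 2009.

D. Weinshall and D. Amir. Theory of curriculum learning, with convex loss functions. arXiv:1812.03472, 2018. Published in *JMLR*, 21(222), 2020.

D. Weinshall, G. Cohen, and D. Amir. Curriculum learning by transfer learning: Theory and experiments with deep networks. *ICML*, 2018.

H. Wen, K. Luo, T. Yan, W. Chen, and K. Lyu. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348, 2026.

X. Wu, E. Dyer, and B. Neyshabur. When do curricula work? *ICLR*, 2021.

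Z. Zhu, X. Wang, S. Wu, J. Fu, and X. Liu. How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698, 2026.

## Appendix A. Optimality of the Target Hypothesis

Changing the loss does not change the target, or the residuals that define global difficulty.

In regression, $\mathbf x$ has mean zero and is independent of $\xi$. By Jensen's inequality, for every convex $\ell$ and every $\mathbf w$,
$$\mathbb E\big[\ell(\xi+\mathbf x\cdot(\bar{\mathbf w}-\mathbf w))\mid\xi\big]\ge\ell(\xi).$$

In classification, write $\ell(1-yu)=\ell_e(u)-y\,\ell_o(u)$, where $\ell_e$ and $\ell_o$ are the even and odd parts of $u\mapsto\ell(1+u)$. When the expectations are finite, the risk of a unit vector $\mathbf w$ is
$$\mathbb E\,\ell_e(\mathbf x\cdot\mathbf w)-\mathbb E\big[(2q(\mathbf x\cdot\bar{\mathbf w})-1)\,\ell_o(\mathbf x\cdot\mathbf w)\big].$$
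The first term does not depend on $\mathbf w$. Both $2q-1$ and $\ell_o$ are nondecreasing, so by the rearrangement inequality the second expectation is largest at $\mathbf w=\bar{\mathbf w}$.

## Appendix B. A Teacher That Sees Both Scores

For comparison, we record a standard random projection argument, as in Strohmer and Vershynin (2009). In regression with $\ell(r)=r^2/2$, allow the step size
$$\eta=(1-\Psi/\Upsilon)_+/\|\mathbf x\|^2.$$
This step projects $\mathbf w_t$ onto the slab $\{\mathbf w:|y-\mathbf x\cdot\mathbf w|\le\Psi\}$, which contains $\bar{\mathbf w}$. Hence
$$\lambda_{t+1}^2\le\lambda_t^2-(\Upsilon-\Psi)_+^2/\|\mathbf x\|^2.$$
When $z$ and $\xi$ have the same sign, $\Upsilon-\Psi=\lambda_t|z|$. Therefore $\mathbb E\lambda_{t+1}^2\le(1-\frac1{2d})\,\mathbb E\lambda_t^2$, and $O(dK)$ examples suffice in their original order.
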